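# From Decisions to Regret: The Price of Unobserved Costs in Contextual Inverse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual inverse linear programming learns to make decisions from past optimal decisions, without observing the costs that produced them. We ask how much this loses when costs are random given the context. The benchmark is the Bayes regret $R^*$, the best that a learner with access to the costs can attain. For linear programs with $m$ variables and unknown, context-dependent Gaussian noise, we show that the optimal worst-case excess regret is $\Theta(\sqrt m)\,R^*$. For log-concave noise it is $\tilde\Theta(m)\,R^*$, and under symmetry alone no finite factor is possible. One algorithm attains all the upper bounds without knowing the noise class. It converges at a fast rate and needs no margin, non-degeneracy or interpolation assumption. Its analysis rests on a new inequality that connects the distribution of LP solutions to volumes of Macbeath regions. Finally, no polynomial statistical-query learner attains a finite factor, while stochastic gradient descent comes within logarithms of the optimal Gaussian factor.

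## 1 Introduction

In contextual inverse linear programming (CILP), a learner sees contexts together with the LP solutions that were optimal for them, and must choose good solutions in new contexts. Predict-then-optimize (PO) methods address the same task with the cost vectors included in the training data.

Mishra, Raj and Vaswani (2024) reduced CILP to convex feasibility and to empirical risk minimization. In their experiments, the regret of this method under the true costs is comparable to that of SPO+, which is trained on those costs. Their sub-optimality bound, however, replaces the true cost by a projection of the predicted one. This leaves a basic question: *how well can a learner that sees only decisions compete with one that sees costs?* The question is most pressing when the context does not determine the cost.

*Example 1*: A routing policy is trained on the routes that turned out to be fastest. Travel times are random, so a route may win on a given day by luck.

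*Example 2*: A recommender is trained on purchases. Customers with the same features have different tastes, and the most popular item need not have the highest mean utility.

In both cases the observed decisions are not the ones we want to make. We call $\alpha$ the *price* of a learner if its excess regret is at most $\alpha R^*+o(1)$ as the sample grows. A learner that observes costs has price zero. We obtain the following bounds on the best price without costs, in the worst case over LPs with $m$ variables.

| Cost noise given the context | Lower bound | Upper bound |
|---|---|---|
| Gaussian mixture | $\Omega(\sqrt m)$ | $O(\sqrt m)$ |
| Symmetric log-concave mixture | $\Omega(m)$ | $O(m\log m)$ |
| Log-concave mixture | $\Omega(m)$ | $O(m\log^3 m)$ |
| Arbitrary symmetric | $\infty$ | none |

**Contribution 1**: We prove an inequality for the random solution of an LP that holds for every positive affine normalization of the optimality gap (Section 4).

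**Contribution 2**: We turn this inequality into a learner that attains the upper bounds, with statistical error $O(\log|\mathcal F|/N)$ for any finite model class $\mathcal F$ (Section 5). The price depends neither on the model class nor on the number of vertices or the conditioning of the LP.

**Contribution 3**: We prove the lower bounds on shortest path problems. They hold even with infinite data (Section 6).

**Contribution 4**: We show that a finite price is unattainable with polynomially many statistical queries, and that a first-order method loses only logarithmic factors under Gaussian noise (Section 7).

## 2 Related Work

**Inverse optimization**: Sun et al. (2023) and Mishra et al. (2024) fit LP optimality conditions with a margin. Fatemi et al. (2026) give tight generalization bounds for noiseless data. We study noisy costs and measure regret under the true cost.

**Competing with the demonstrator**: Apprenticeship learning (Syed and Schapire, 2007; Joshi et al., 2025) and online inverse optimization (Bärmann et al., 2017; Sakaue et al., 2025; Cai et al., 2026) give bounds in terms of the sub-optimality of the observed decisions. These are the closest earlier results. In our setting that sub-optimality can exceed $R^*$ by an arbitrary factor, so they do not give a finite price (Section 3.1). Our algorithm follows Syed and Schapire and Joshi et al. in keeping weights over cost models. What is new is its normalization and its volumetric correction.

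**Predict and optimize**: Elmachtoub and Grigas (2022) prove consistency of SPO+ under centrally symmetric cost noise. Without costs, symmetry suffices to identify the better of two alternatives (Manski, 1975). We show that with three it does not even give an approximation.

**Hindsight learning and distortion**: Sinclair et al. (2023) bound the regret of hindsight planning by a bias term, using observed exogenous inputs. Distortion in voting (Procaccia and Rosenschein, 2006) also measures the loss from missing cardinal information, usually as a welfare ratio. We know of no earlier bound by a multiple of the Bayes regret from decisions alone.

**Convex geometry**: The bodies we use are Macbeath regions (Macbeath, 1952). Our small-ball estimate uses an averaging argument in the style of Rogers and Shephard (1958). Applying Ehrhard's inequality to sublevel sets of a convex function follows Paouris and Valettas (2018).

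## 3 Problem Formulation

Let $P\subset\mathbb R^m$ be the known feasible polytope, and let $\hat x(c)$ be a fixed measurable choice of minimizer of $\langle c,\cdot\rangle$ over $P$. The *gap*
$$\Delta_c(x):=\langle c,\,x-\hat x(c)\rangle$$
is a nonnegative affine function of $x\in P$.

Pairs $(z_i,c_i)$, $i\le N$, are i.i.d. with $\mathbb E\|c\|<\infty$. The learner observes only $(z_i,x_i^*)$, where $x_i^*$ minimizes $\langle c_i,\cdot\rangle$ over $P$. Ties may be broken arbitrarily. Write $\mu(z):=\mathbb E[c\mid z]$.

The regret of a policy $\pi$ is $R(\pi):=\mathbb E\,\Delta_c(\pi(z))$. This is the population version of the estimate loss of Mishra et al. It is minimized by the Bayes policy $\hat x(\mu(z))$, whose regret is $R^*$. The *excess regret* is
$$\mathcal E(\pi):=R(\pi)-R^*=\mathbb E\,\Delta_{\mu(z)}(\pi(z)).$$

We consider three nested noise classes. Given $z$, the law of $c-\mu(z)$ is a mixture of

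- **(G)** centered Gaussian laws,
- **(S)** centrally symmetric log-concave laws, or
- **(L)** centered log-concave laws.

The mixture is unknown and may depend arbitrarily on $z$. Its components may be degenerate. Class (G) includes Student noise with finite mean, class (S) includes the multiplicative uniform noise of the standard PO benchmarks, and class (L) includes centered Gumbel noise.

### 3.1 Challenges for existing methods

Consider two parallel arcs with mean costs $0$ and $1$. Put uniform noise on the second arc so that it wins with small probability $\eta$. The observed decisions have excess regret $\eta$, while $R^*=\Theta(\eta^2)$. With Gaussian noise the ratio is $\Theta(\log(1/\eta))$. Matching the demonstrator therefore gives no finite price.

The loss $h(\theta)$ of Mishra et al., the mean squared distance from the predicted cost to the KKT set with margin $1$, has the same problem.

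**Proposition 3.1.** *For every $\alpha$, there is an instance with two arcs, two features, a linear mean and noise of class (G) on which the population minimizers of $h$ have $\mathcal E>\alpha R^*>0$.*

All proofs are in Appendix B. In the next section, we develop an inequality that lets a learner discount misleading observations.

## 4 Reduction to a Geometric Inequality

### 4.1 Macbeath points

Let $\mathcal A$ be the space of affine functions on $P$. Its dimension is $k=\dim P+1\le m+1$. Fix a Lebesgue measure $|\cdot|$ on $\mathcal A$. For $G\in\mathcal A$ with $G\ge0$ on $P$, define the symmetric convex set
$$I(G):=\{\psi\in\mathcal A:\ -G\le\psi\le G\text{ on }P\}.$$
Up to translation, this is the Macbeath region at $G$ of the cone of nonnegative affine functions.

Let $H\in\mathcal A$ be positive on $P$. We call $y\in P$ a *Macbeath point* of $H$ if
$$\frac{|I(G)|}{|I(H)|}\le\Big(\frac{G(y)}{H(y)}\Big)^{k}\qquad\text{for all positive }G\in\mathcal A. \tag{1}$$
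Rescaling $H$ does not change this condition.

**Lemma 4.1.** *Every positive $H$ has a Macbeath point $y$. For $G\ge0$ and $a:=G(y)/H(y)$, it satisfies*

1. *$|I(G+tH)|\le(1+a/t)^k\,|I(tH)|$ for all $t>0$;*
2. *$G\le kaH$ on $P$.*

The Macbeath points of $H$ form a compact convex set. We always use the one of least norm, which is a measurable choice.

### 4.2 The inequality

**Theorem 4.2.** *Let $c$ have mean $\mu$ and noise of class (G), (S) or (L). Let $X$ be any minimizer of $\langle c,\cdot\rangle$ over $P$, and let $R:=\mathbb E\,\Delta_c(\hat x(\mu))$. For every $H\in\mathcal A$ with $\min_PH=1$ and every Macbeath point $y$ of $H$,*
$$\mathbb E\,\frac{\Delta_\mu(X)}{H(X)}\ \le\ \frac14\,\frac{\Delta_\mu(y)}{H(y)}+\beta R. \tag{2}$$
*Here, for a universal constant $C$,*
$$\beta=\begin{cases}282\sqrt{m+1}&\text{in class (G)},\\ Cm\log(m+1)&\text{in class (S)},\\ Cm\log^3(m+1)&\text{in class (L)}.\end{cases}$$

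The point $y$ depends only on $P$ and $H$, so the learner can use it without knowing the cost distribution.

The idea is as follows. A decision that is bad on average can win often and contribute little to $R$ only if it wins narrowly. The noise must then put substantial mass near the boundary of a convex set. Log-concavity permits this only if a smaller convex set has very small probability. Inequality (1) bounds that probability from below.

## 5 Reduction to Online Learning

### 5.1 Algorithm

Let $\mathcal F$ be a finite class of maps from contexts to cost vectors. Suppose that $\Delta_{f(z)}(x)\le B$ for all $f\in\mathcal F$, all $z$ and all $x\in P$. The noise need not be bounded.

> **Algorithm 1** (self-normalized weights for CILP)
>
> Let $p_1$ be uniform on $\mathcal F$. For $i=1,\dots,N$:
>
> 1. Define $\pi_i(z):=\hat x\big(\sum_f p_i(f)f(z)\big)$ and $\hat x_i:=\pi_i(z_i)$.
> 2. Set $H_i:=\sum_fp_i(f)\Delta_{f(z_i)}$ and $\tau_i:=H_i(\hat x_i)=\min_PH_i$.
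> 3. If $\tau_i=0$, set $p_{i+1}:=p_i$. Otherwise let $y_i$ be the Macbeath point of $H_i$, put $u_{i,f}:=\tau_i\Delta_{f(z_i)}/H_i$, and set
> $$p_{i+1}(f):=p_i(f)\Big(1+\frac{u_{i,f}(\hat x_i)+u_{i,f}(y_i)-2u_{i,f}(x_i^*)}{4B}\Big).$$
>
> **Output**: $\hat\pi:=\pi_J$, with $J$ uniform on $\{1,\dots,N\}$.

For every $x\in P$ we have $\sum_fp_i(f)u_{i,f}(x)=\tau_i$. Hence $p_{i+1}$ is again a probability vector, whatever decision is observed. The factor $\tau_i/H_i(x_i^*)$ discounts observations that the current models regard as unusually poor. The update has the product form of Cesa-Bianchi, Mansour and Stoltz (2007).

### 5.2 Generalization guarantees

We measure misspecification by
$$\zeta:=\min_{f\in\mathcal F}\ \mathbb E\max_{x,x'\in P}\langle f(z)-\mu(z),\,x-x'\rangle .$$

**Theorem 5.1 (main result).** *For noise of class (G), (S) or (L), with $\beta$ as in Theorem 4.2, Algorithm 1 satisfies*
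$$\mathbb E\,\mathcal E(\hat\pi)\ \le\ 4\beta R^*+6\zeta+\frac{6B\ln|\mathcal F|}{N}.$$

The algorithm does not use $\beta$, $R^*$ or $\zeta$. The misspecification term carries no dimension factor.

In the *linear setting*, $z\in\mathbb R^{1\times d}$, $\|z\|\le1$, and $\mu(z)=z\theta^*$ with $\|\theta^*\|_F\le1$. Let $D$ be the diameter of $P$. A $1/N$-net of the parameter ball has at most $(3N)^{dm}$ elements and gives $B=D$ and $\zeta\le D/N$. This proves the following.

**Corollary 5.2.** *In the linear setting, Algorithm 1 run on this net outputs a random linear cost model with*
$$\mathbb E\,\mathcal E(\hat\pi)\le4\beta R^*+\frac{12\,D\,dm\ln(3N)}{N}.$$

In the next section, we show that the dependence of $\beta$ on $m$ is necessary.

## 6 Lower Bounds

**Theorem 6.1.** *In each case below, there is a shortest path LP with $m$ arcs, a single context, and a finite family of cost distributions that all induce the same law of $x^*$. Every learner, for every sample size, has $\mathbb E\,\mathcal E\ge\alpha R^*>0$ on some member of the family.*

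1. *Independent Gaussian arc costs, with $m$ a large multiple of $4$ and $\alpha=\Omega(\sqrt m)$.*
2. *Independent uniform arc costs, with $m\ge4$ and $\alpha=m/10$.*
3. *Bounded centrally symmetric noise, with $m=3$ and $\alpha$ arbitrarily large.*

Together, Theorems 5.1 and 6.1 give the table in Section 1.

## 7 First-order Methods

Algorithm 1 is not efficient for linear models, because the net is exponentially large. Within the statistical query model, this is unavoidable. A *statistical query* of tolerance $\varepsilon$ returns $\mathbb E\,\psi(z,x^*)$ up to error $\varepsilon$, for a chosen function $\psi$ with values in $[-1,1]$. The model covers methods that use only approximate expectations of bounded gradients.

**Theorem 7.1.** *Fix $\alpha>0$ and an integer $q\ge1$. There is $\kappa>0$ such that the following holds for all large $n$. Consider two parallel arcs, $d=n^2+1$, $\|z\|\le1$, a linear mean with $\|\theta^*\|_F\le2$, and noise of class (G). Every learner that makes at most $n^q$ queries of tolerance $n^{-q}$ has*
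$$\mathbb E\,\mathcal E\ge\alpha R^*+\kappa/n$$
*for some such instance and some valid query answers.*

So no learner reaches $\alpha R^*+\varepsilon$ with query count and inverse tolerance polynomial in $d/\varepsilon$. The construction uses the hidden-direction method of Diakonikolas, Kane and Stewart (2017).

For Gaussian noise, the computational loss is only logarithmic. Consider the update of Bärmann et al. (2017), which solves one LP per sample:
$$\theta_1=0,\qquad\theta_{i+1}=\theta_i-\frac{z_i^\top\big(x_i^*-\hat x(z_i\theta_i)\big)}{D\sqrt N}.$$

**Theorem 7.2.** *In the linear setting, with noise of class (G) and $N\ge3$, the policy $\hat x(z\theta_J)$ with $J$ uniform on $\{1,\dots,N\}$ satisfies*
$$\mathbb E\,\mathcal E\le12\big(\sqrt{m\ln N}+\ln N\big)R^*+\frac{2D}{\sqrt N}.$$

## 8 Discussion

Optimal decisions alone suffice to approach the Bayes regret within a factor that depends only on the number of LP variables and the noise class. We determined this factor up to constants for Gaussian noise and up to logarithms for log-concave noise. Removing those logarithms remains open. Our lower bounds are worst-case over polytopes, and it would be useful to determine the price for specific families, such as matroid polytopes.

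---

# Supplementary Material

## A Definitions and Known Results

A random vector $S$ is *log-concave* if, for closed convex sets $K,K'$ and $\lambda\in(0,1)$,
$$\Pr(S\in(1-\lambda)K+\lambda K')\ge\Pr(S\in K)^{1-\lambda}\Pr(S\in K')^{\lambda}.$$
Affine images and independent sums of log-concave vectors are log-concave. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\bar\Phi=1-\Phi$. Besides the Brunn–Minkowski inequality, we use the following facts.

**(F1) Grünbaum's inequality** (see Lovász and Vempala, 2007). For a log-concave density, every halfspace containing the mean has probability at least $1/e$. By separation, a convex set of probability greater than $1-1/e$ contains the mean.

**(F2) Ehrhard (1983).** If $S$ is Gaussian, $K,K'$ are closed and convex, $\Pr(S\in K)\ge\Phi(r)$ and $\Pr(S\in K')\ge\Phi(r')$, then
$$\Pr(S\in(1-\lambda)K+\lambda K')\ge\Phi((1-\lambda)r+\lambda r').$$

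**(F3) Bizeul and Klartag (2025, Theorem 1.5 and equation (10)).** A *gauge* $\gamma$ is a finite, nonnegative, convex and positively homogeneous function. If $S$ is isotropic and log-concave in $\mathbb R^n$, $n\ge2$, and $W$ is standard Gaussian, then $\mathbb E\gamma(S)$ and $\mathbb E\gamma(W)$ agree up to a factor $C\log n$. The upper bound is due to Eldan and Lehec. Since $W$ is symmetric, a linear change of variables gives
$$\mathbb E\gamma(-S)\le C'\log^2(m+1)\,\mathbb E\gamma(S)$$
for every centered log-concave $S$ supported in dimension at most $m$. We use this only for class (L).

**(F4) Gaussian tails.** For $b\ge0$, we have $\bar\Phi(b)\le\frac12e^{-b^2/2}$. The ratio $\varphi/\bar\Phi$ is increasing and is at most $b+1$ at $b$. Hence $\bar\Phi(b-\delta)\le e^{\delta(b+1)}\bar\Phi(b)$ for $\delta\ge0$. For $W\sim N(0,I_m)$ and $L>0$, $\Pr(\|W\|^2-m>2\sqrt{mL}+2L)\le e^{-L}$ (Laurent and Massart, 2000).

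## B Theoretical Results

### B.1 Proof of Proposition 3.1

Arc 1 costs $0$, and arc 2 has mean cost $\langle(2,1),z\rangle$. Fix $M\ge3$. The contexts $(1,0)$, $(0,\frac1{2M})$ and $(1,-1)$ have probabilities proportional to $M^{-2}$, $1$ and $\frac1{8M}$. At the first context, add Gaussian noise to arc 2 so that it wins with probability $1/4$. The other contexts are noiseless.

Let $\langle w,z\rangle$ be the predicted cost of arc 2 minus that of arc 1. The KKT set requires the chosen arc to be cheaper by at least $1$. So $h$ is proportional to
$$\frac{3(1-w_1)_+^2+(1+w_1)_+^2}{4M^2}+\Big(1-\frac{w_2}{2M}\Big)_+^2+\frac{(1-w_1+w_2)_+^2}{8M}.$$
This function is convex. At $w=(M-1,M)$ its gradient vanishes and its Hessian is positive definite, so this point is the unique minimizer. It selects arc 2 at the third context, where the gap is $1$. Only the first context contributes to $R^*$, and its conditional regret is a positive absolute constant. Hence $\mathcal E/R^*=\Omega(M)$. ∎

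### B.2 Proof of Lemma 4.1

On the open cone of positive affine functions, define $v(G):=|I(G)|^{1/k}$. This function is positive and positively homogeneous. Since $I(G)+I(G')\subset I(G+G')$, the Brunn–Minkowski inequality shows that $v$ is concave.

Let $\ell$ be a supergradient of $v$ at $H$. Homogeneity gives $\ell(H)=v(H)$, so $v\le\ell$ on the cone. In particular $\ell(1)>0$, and $\ell/\ell(1)$ is evaluation at a point $y$ of the affine hull of $P$. If $y\notin P$, some affine function would be positive on $P$ and negative at $y$, contradicting $\ell\ge v>0$. Thus $y\in P$ and
$$\frac{v(G)}{v(H)}\le\frac{\ell(G)}{\ell(H)}=\frac{G(y)}{H(y)},$$
which is (1). Applying (1) to $G+tH$ proves part 1.

For part 2, assume $G\neq0$ and let $M:=\max_PG/H$. The set $I(G+tH)$ contains $I(tH)+[-G,G]$. The body $I(tH)$ is symmetric and convex, so its longest chord parallel to $G$ is the central one, $(t/M)[-G,G]$. Adding the segment $[-G,G]$ therefore lengthens every such chord by a factor of at least $1+M/t$. By Fubini's theorem and part 1,
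$$1+M/t\le(1+a/t)^k.$$
Letting $t\to\infty$ gives $M\le ka$. ∎

### B.3 Proof of Theorem 4.2

We first prove a small-ball estimate.

**Lemma B.1.** *Let $S$ be a centered log-concave element of $\mathcal A$. Suppose that $G\ge0$ and $\Pr(S\in I(G))\ge3/4$. Then, for every $t>0$,*
$$\Pr(S\in I(tH))\ge\frac1{10}\exp\Big(-\frac{k\,G(y)}{t\,H(y)}\Big).$$

*Proof.* Let $K:=I(tH)$, and let $V$ be uniform on $K$ and independent of $S$. Then $Y:=S+V$ is centered and log-concave. Its density is $p(\psi)/|K|$, where $p(\psi):=\Pr(S\in\psi+K)$ is a log-concave function.

With probability at least $3/4$, we have $Y\in I(G+tH)$. Set $\delta:=|K|/(10|I(G+tH)|)$. Integrating the density gives
$$\Pr\big(Y\in I(G+tH),\ p(Y)<\delta\big)\le1/10.$$
So $Y$ lies in the convex set $\{p\ge\delta\}$ with probability at least $0.65>1-1/e$. By (F1), $p(0)\ge\delta$. Part 1 of Lemma 4.1 completes the proof. ∎

**Setup.** Write $x_0:=\hat x(\mu)$, $\Delta:=\Delta_\mu$ and $u:=\Delta/H$. Let $U$ be the largest value of $u$ among the minimizers of $\langle c,\cdot\rangle$. It suffices to bound $\mathbb EU$. Both $\mathbb EU$ and $R$ are linear in the law of $c$, so we may assume that the mixture has one component.

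Define
$$S(x):=\langle\mu-c,\,x-x_0\rangle,\qquad g:=\max_P(S-\Delta)=\Delta_c(x_0)\ge0.$$
Then $S$ is a centered log-concave element of $\mathcal A$, and the maximizers of $S-\Delta$ are the minimizers of $\langle c,\cdot\rangle$. We use only that $\mathbb Eg\le R$, so by a limiting argument we may assume $R>0$.

Set $G:=\Delta+8R$ and $a:=G(y)/H(y)>0$. Since $H\ge1$, and by part 2 of Lemma 4.1,
$$a\le u(y)+8R,\qquad U\le ka. \tag{3}$$

**Step 1: containing the noise.** We claim that $\Pr(S\in I(sG))\ge3/4$, where $s=1$ in classes (G) and (S), and $s=C\log^2(m+1)\ge1$ in class (L).

Since $S\le\Delta+g$, Markov's inequality gives $\Pr(S\le G\text{ on }P)\ge7/8$. In the symmetric classes the same holds for $-S$, which proves the claim.

In class (L), use the gauge $\gamma(\psi):=\max\{0,\max_P\psi/G\}$. Since $S\le(1+g/(8R))\,G$, we have $\mathbb E\gamma(S)\le9/8$. Also $S(x_0)=0$, so $S$ is supported in dimension at most $m$. The claim follows from (F3) and Markov's inequality applied to $\gamma(S)$ and $\gamma(-S)$.

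**Step 2: two sublevel sets.** Fix $t>0$ and $\lambda\in(0,1)$. Let $E_t:=\{x\in P:u(x)\ge t\}$. If $E_t$ is empty, then $\Pr(U\ge t)=0$ and the tail bounds below are trivial. Otherwise define
$$g_t:=\max_{E_t}(S-\Delta),$$
which is a convex function of $S$. It has three properties.

- If $U\ge t$, then $g_t=g\ge0$.
- We always have $g_t\le g$.
- If $S\in I(tH/2)$, then $S-\Delta\le-tH/2\le-t/2$ on $E_t$.

Consider the closed convex sets $K:=\{g_t\le\lambda t/2\}$ and $K':=\{g_t\le-t/2\}$ in $\mathcal A$. By the last two properties, Step 1 and Lemma B.1,
$$\Pr(S\in K)\ge1-\Pr(g>\lambda t/2),\qquad\Pr(S\in K')\ge e^{-n_t}, \tag{4}$$
where $n_t:=\ln10+2ksa/t$. On $(1-\lambda)K+\lambda K'$, convexity gives $g_t\le-\lambda^2t/2<0$. Hence, by the first property,
$$\Pr(U<t)\ge\Pr\big(S\in(1-\lambda)K+\lambda K'\big). \tag{5}$$
Finally, (3) gives
$$\mathbb EU\le\frac a8+\int_{a/8}^{ka}\Pr(U\ge t)\,dt. \tag{6}$$

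**Step 3: classes (S) and (L).** By log-concavity, (4) and (5),
$$\Pr(U\ge t)\le\Pr(g>\lambda t/2)+\lambda n_t.$$
The first term integrates to at most $2R/\lambda$. For the second,
$$\int_{a/8}^{ka}n_t\,dt\le ka\ln10+2ksa\ln(8k)\le4ksa\ln(8k).$$
Choose $\lambda:=1/(32ks\ln(8k))$. Then (6) and (3) yield
$$\mathbb EU\le\frac a4+64ks\ln(8k)\,R\le\frac{u(y)}4+\big(2+64ks\ln(8k)\big)R.$$
This proves (2) for both classes.

**Step 4: class (G).** Here $s=1$. Choose $\lambda:=1/(70\sqrt k)$. For $t\in[a/8,ka]$, put
$$w:=\frac{8t}a\in[1,8k],\qquad p_t:=\max\Big\{\Pr(g>\lambda t/2),\ \frac1{2w^2}\Big\}.$$
We claim that $\Pr(U\ge t)\le2p_t$. This is trivial when $p_t\ge1/2$.

Otherwise define $b>0$ by $\bar\Phi(b)=p_t$. By (4) and (F4),
$$\Pr(S\in K)\ge\Phi(b),\qquad\Pr(S\in K')\ge\Phi(-\sqrt{2n_t}).$$
Ehrhard's inequality (F2) and (5) then give
$$\Pr(U\ge t)\le\bar\Phi(b-\delta)\le e^{\delta(b+1)}p_t,\qquad\delta:=\lambda\big(b+\sqrt{2n_t}\big).$$
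Since $\frac1{2w^2}\le\bar\Phi(b)\le\frac12e^{-b^2/2}$, we have $b^2\le4\ln w$. Therefore
$$(b+1)^2\le5(1+\ln w)\le5\min\{w,2\sqrt w\}.$$
Moreover, $n_t=\ln10+16k/w\le36k/w$. Combining these bounds,
$$\delta(b+1)\le\lambda\big(10\sqrt{8k}+\sqrt{360k}\big)\le\frac{48}{70}<\ln2,$$
which proves the claim.

Now $\int_{a/8}^{ka}2p_t\,dt\le4R/\lambda+a/8$. By (6) and (3),
$$\mathbb EU\le\frac a4+280\sqrt k\,R\le\frac{u(y)}4+282\sqrt k\,R.\qquad∎$$

### B.4 Proof of Theorem 5.1

Let $f$ attain the minimum defining $\zeta$, and write $u_i:=u_{i,f}$. On rounds with $\tau_i=0$, set $u_i:=0$ and $y_i:=\hat x_i$.

We always have $0\le u_i\le B$. Every update factor lies in $[1/2,3/2]$, so all weights remain positive. In every round,
$$u_i(\hat x_i)=\Delta_{f(z_i)}(\hat x_i).$$
Indeed, when $\tau_i=0$, positivity of the weights makes both sides zero.

By concavity of the logarithm, $\ln(1+r)\ge\frac34r$ on $[0,\frac12]$ and $\ln(1+r)\ge\frac32r$ on $[-\frac12,0]$. Hence, for $r,r'\in[0,1]$,
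$$\ln\Big(1+\frac{r-r'}2\Big)\ge\frac38r-\frac34r'.$$
Apply this with $r=(u_i(\hat x_i)+u_i(y_i))/(2B)$ and $r'=u_i(x_i^*)/B$, and sum over the rounds. Since $p_{N+1}(f)/p_1(f)\le|\mathcal F|$,
$$\sum_{i=1}^N\Delta_{f(z_i)}(\hat x_i)\le\frac{16}3B\ln|\mathcal F|+\sum_{i=1}^N\big(4u_i(x_i^*)-u_i(y_i)\big). \tag{7}$$

Condition on the earlier rounds and on $z_i$. This fixes $H_i$ and $y_i$. Define
$$\zeta(z):=\max_{x,x'\in P}\langle f(z)-\mu(z),x-x'\rangle,\qquad R(z):=\mathbb E\big[\Delta_c(\hat x(\mu(z)))\mid z\big].$$
The functions $\Delta_{f(z)}$ and $\Delta_{\mu(z)}$ differ by at most $\zeta(z)$ on $P$. If $\tau_i>0$, apply Theorem 4.2 with $H=H_i/\tau_i\ge1$ to obtain
$$\mathbb E\big[4u_i(x_i^*)-u_i(y_i)\mid\text{past},z_i\big]\le4\beta R(z_i)+5\zeta(z_i).$$
This also holds when $\tau_i=0$.

Take expectations in (7), and replace $\Delta_{f(z_i)}$ on the left by $\Delta_{\mu(z_i)}$ at a cost of $\zeta$ per round. Since $\pi_i$ is independent of $z_i$, we have $\mathbb E\,\Delta_{\mu(z_i)}(\hat x_i)=\mathbb E\,\mathcal E(\pi_i)$. Dividing by $N$ finishes the proof. ∎

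### B.5 Proof of Theorem 6.1

In each family, the data have the same law under every scenario. The learner's expected decision is therefore the same point of $P$ in all of them. All graphs are acyclic, so negative costs are harmless.

**Part 1.** Let $m=4n$. Join the source to the target by two internally disjoint chains. Each chain has $n$ stages, and each stage has two parallel arcs.

Let $T$ and $T'$ be independent, each a sum of $n$ independent minima of two independent standard normals. Each has mean $-n/\sqrt\pi$ and variance at most $n$. Let $\gamma$ be the median of $Y:=T'/n-T$. The standard deviation of $Y$ is at most $\sqrt{2n}$, so
$$\gamma\ge(n-1)/\sqrt\pi-\sqrt{2n}=\Omega(n).$$

In scenario $j\in\{1,2\}$, the arcs of chain $j$ have independent $N(\gamma/n,1)$ costs. The other arcs have independent $N(0,n^{-2})$ costs. The best paths in the two chains cost $\gamma+T$ and $T'/n$, so each chain wins with probability $1/2$. Swapping parallel arcs preserves the cost law. Hence $x^*$ is uniform over all paths in both scenarios.

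The Bayes decision avoids chain $j$ and has mean cost $0$. Therefore
$$R^*=-\mathbb E\min\{\gamma+T,\,T'/n\}=\frac1{\sqrt\pi}+\mathbb E(Y-\gamma)_+\le1+\sqrt{2n}.$$
Some chain $j$ carries at least half of the learner's expected flow. In scenario $j$, $\mathbb E\,\mathcal E\ge\gamma/2=\Omega(\sqrt m)R^*$.

**Part 2.** Take $m$ parallel arcs and $\tau:=m^{-2}$. In scenario $j$, the arcs other than $j$ have independent uniform costs on $[-\tau,\tau]$. Let $M$ be their minimum. Arc $j$ has an independent uniform cost on $[1-w,1+w]$, where
$$w:=\frac{1-\mathbb EM}{1-2/m}.$$
Since $\mathbb EM\in[-\tau,0]$ and $m\ge4$, we have $2/m\le w-1\le5/m$. Thus $M\in[1-w,1+w]$, and arc $j$ wins with probability
$$\frac{\mathbb EM-1+w}{2w}=\frac1m.$$
By symmetry among the other arcs, $x^*$ is uniform. Moreover,
$$R^*=-\mathbb EM+\mathbb E(M-c_j)_+\le\tau+\frac{(\tau+w-1)^2}{4w}\le\frac{10}{m^2}.$$
Some arc $j$ carries expected flow at least $1/m$. In scenario $j$, $\mathbb E\,\mathcal E\ge1/m\ge(m/10)R^*$.

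**Part 3.** Take three parallel arcs and $\tau>0$. In scenario $j$, arc $j$ has mean $0$ and the other arcs $l,l'$ have mean $1$. The noise is uniform on the three vectors $0$ and $\pm(1+\tau)(e_l-e_{l'})$. Each arc wins with probability $1/3$, and $R^*=2\tau/3$. Some arc $j$ carries expected flow at most $1/3$. In scenario $j$, $\mathbb E\,\mathcal E\ge2/3=R^*/\tau$. ∎

### B.6 Proof of Theorem 7.1

**A moment-matching density.** Set $Q:=6q+2$ and let $T\sim N(0,1)$. For small $\delta\in(0,1/2)$, define
$$\rho(t):=\mathbf 1_{\{|t|>\delta\}}+p(t)\,\mathbf 1_{\{1\le|t|\le2\}}.$$
Here $p$ is the polynomial of degree at most $Q$ for which $\mathbb E[(\rho(T)-1)T^j]=0$ for $0\le j\le Q$. These equations form a fixed positive definite linear system whose right side tends to zero with $\delta$. Fix $\delta$ so that $1/2\le\rho\le3/2$ outside $[-\delta,\delta]$. By uniqueness of the solution, $\rho$ is even.

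**The instances.** Let $\eta\in(0,1/8)$, to be chosen below. For a unit vector $v\in\mathbb R^n$, generate $(w,x^*)$ as follows.

- With probability $\eta$, draw $w\sim N(0,I_n)$ and set $x^*=e_2$.
- Otherwise, draw $w$ with density $\rho(\langle v,w\rangle)$ relative to $N(0,I_n)$ and set $x^*=e_1$.

The context is $z:=(ww^\top,1)/(1+\|w\|^2)$, which has norm at most $1$ and determines $w$ up to sign. Arc 1 costs $0$. Arc 2 has mean cost
$$\mu_v:=\frac{\langle v,w\rangle^2-\delta^2}{1+\|w\|^2},$$
which is linear in $z$ with parameter norm at most $2$.

When $|\langle v,w\rangle|\le\delta$, use no noise. Otherwise let $\eta_w:=\Pr(x^*=e_2\mid w)\in(0,4\eta]$, and give arc 2 Gaussian noise with standard deviation $\mu_v/b_w$, where $\bar\Phi(b_w)=\eta_w$. These costs produce exactly the stated law of $(z,x^*)$.

Let $\mathbb E_0$ denote expectation over $w\sim N(0,I_n)$, and let $b:=\bar\Phi^{-1}(4\eta)$, so that $0<b\le b_w$. Since $\mathbb E(T-r)_+\le\bar\Phi(r)/r$ for $r>0$, the Bayes regret at a noisy context is at most $\mu_v\eta_w/b^2$. Hence
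$$R^*\le\frac{\eta}{b^2}\,\mathbb E_0(\mu_v)_+\le\frac\eta{b^2n}. \tag{8}$$

**The queries do not reveal $v$.** Call the law obtained by replacing $\rho$ with $1$ the null law. Draw $v$ uniformly from the sphere, and put $\xi_v(w):=\rho(\langle v,w\rangle)-1$. The answer to a query $\psi$ differs from its null value by $(1-\eta)\,\mathbb E_0[\psi(z,e_1)\xi_v]$.

The function $\rho-1$ is bounded by $1$, and its Hermite coefficients vanish up to degree $Q$. Therefore
$$|\mathbb E_0[\xi_v\xi_{v'}]|\le|\langle v,v'\rangle|^{Q+1}.$$
The squared operator norm of the map $\psi\mapsto(v\mapsto\mathbb E_0[\psi\xi_v])$ between the two $L^2$ spaces is at most the Hilbert–Schmidt norm of this kernel. That norm is at most
$$\big(\mathbb E\langle v,v'\rangle^{2Q+2}\big)^{1/2}=O(n^{-(Q+1)/2}).$$

Fix the learner's internal randomness, and let the oracle return the null value whenever it is valid. By Markov's inequality and a union bound, all $n^q$ queries of the null run have valid null answers, except with probability $O(n^{3q-(Q+1)/2})=O(n^{-3/2})$ over $v$. Outside this event the learner outputs a fixed policy. Let $\pi(z)\in[0,1]$ be its flow on arc 2.

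**The regret.** The law of $w$ dominates $\eta\,N(0,I_n)$, so
$$\mathcal E(\pi)\ge\eta\,\mathbb E_0\big[(\mu_v)_+\pi+(\mu_v)_-(1-\pi)\big]=\eta\,\mathbb E_0\big[(\mu_v)_-+\mu_v\pi\big].$$
Restricting to $|\langle v,w\rangle|\le\delta/2$ and $\|w\|^2\le2n$ gives $\mathbb E_0(\mu_v)_-\ge\kappa_\delta/n$ for large $n$, where $\kappa_\delta>0$ depends only on $\delta$. Also,
$$\mathbb E_v\,\mu_v=\frac{\|w\|^2/n-\delta^2}{1+\|w\|^2}\ge-\mathbf 1_{\{\|w\|^2<\delta^2n\}},$$
and the event in the indicator has probability $e^{-\Omega(n)}$ under $N(0,I_n)$.

Since $|\mu_v|\le1$, the exceptional values of $v$ affect the average by $O(n^{-3/2})$. The learner's excess regret, averaged over $v$ and its own randomness, is thus at least $\eta(\kappa_\delta-o(1))/n$. Choose $\eta$ so small that $\alpha/b^2\le\kappa_\delta/2$. By (8), some $v$ satisfies the theorem with $\kappa=\eta\kappa_\delta/4$. ∎

### B.7 Proof of Theorem 7.2

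Let $\hat x_i:=\hat x(z_i\theta_i)$ and $v_i:=z_i^\top(x_i^*-\hat x_i)$, so that $\|v_i\|_F\le D$. Expanding $\|\theta_{i+1}-\theta^*\|_F^2$ and telescoping gives
$$\sum_i\langle v_i,\theta_i-\theta^*\rangle\le D\sqrt N.$$
Optimality of $\hat x_i$ implies $\langle v_i,\theta_i\rangle\ge0$. Hence $\sum_i\langle\mu(z_i),\hat x_i-x_i^*\rangle\le D\sqrt N$, and
$$\mathbb E\,\mathcal E\le\mathbb E\,\Delta_{\mu(z)}(x^*)+D/\sqrt N. \tag{9}$$

To bound the first term, fix a context and a mixture component. Write $c=\mu+\xi$, where $\xi=\Sigma^{1/2}W$ and $W\sim N(0,I_m)$. Let $x_0:=\hat x(\mu)$ and
$$g(\xi):=\max_{x\in P}\langle\mu+\xi,\,x_0-x\rangle,\qquad R:=\mathbb Eg(\xi).$$
Optimality of $x^*$ gives $\langle\xi,x_0-x^*\rangle\ge\Delta_\mu(x^*)$. Also $\Delta_\mu\le D$. So for every $\delta>0$,
$$\delta\,\Delta_\mu(x^*)\le\min\{g((1+\delta)\xi),\ \delta D\}. \tag{10}$$

Set $L:=\ln N\ge1$ and $\delta:=1/(6(\sqrt{mL}+L))$. Let $\Lambda$ be the density of $(1+\delta)W$ relative to that of $W$. Then
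$$\ln\Lambda((1+\delta)W)\le(\delta+\delta^2/2)(\|W\|^2-m)+m\delta^2.$$
By (F4), with probability at least $1-1/N$ the right side is at most $(1+\delta/2)/3+1/36<\ln2$.

Take expectations in (10), changing measure on this event and using the bound $\delta D$ outside it. This gives $\delta\,\mathbb E\Delta_\mu(x^*)\le2R+\delta D/N$. Averaging over components and contexts,
$$\mathbb E\,\Delta_{\mu(z)}(x^*)\le12\big(\sqrt{m\ln N}+\ln N\big)R^*+D/N.$$
Substituting into (9) completes the proof. ∎
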